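# Instance-specific benchmarks and search algorithms for weighted causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When interventions have different costs, recovering a causal DAG on $n$ vertices can cost $\Omega(n)$ times as much as verifying it. Known polylogarithmic guarantees therefore compare against the costliest DAG in the Markov equivalence class, however far it is from the truth. We show that an arbitrary, possibly wrong, guess is enough to obtain an instance-specific guarantee. Say that a DAG lies *between* the guess and the truth if it contains every arc on which the two agree. We give a deterministic polynomial time algorithm whose cost is $\mathcal O(\log n)$ times the largest verification cost of such a DAG. The ratio is asymptotically optimal. The benchmark also lower bounds every guarantee, for any algorithm, that is monotone in the set of wrongly guessed arcs. Hence one algorithm is near-optimal for all measures of prediction error at once. We also obtain polylogarithmic guarantees for bounded size interventions under a generalized cost objective.

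## 1 Introduction

Observational data determines a causal directed acyclic graph (DAG) $G^*$ only up to its Markov equivalence class $[G^*]$. Interventions settle the remaining arc directions, but their costs can differ by orders of magnitude. The natural yardstick for an experimenter is the *verification cost* $\overline\nu(G^*)$, the cost of the cheapest set of interventions that proves $G^*$ correct.

With unit costs, adaptive search comes within a factor $\mathcal O(\log n)$ of this yardstick [CSB22]. With general costs, Choo and Shiragur [CS23b] showed that a factor $\Omega(n)$ is unavoidable. They proposed the benchmark $\overline\nu^{\max}(G^*)=\max_{G\in[G^*]}\overline\nu(G)$ and gave an $\mathcal O(\log^2 n)$-competitive algorithm for it.

This benchmark is the same for all DAGs in the class. One unoriented edge between two very expensive variables makes it huge, even if a cheap intervention elsewhere would orient that edge. It also gives no credit for prior knowledge. We ask what can be promised about the DAG that the experimenter actually faces.

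**Problem setup.** We assume causal sufficiency, faithfulness, and ideal interventions with infinite samples. The algorithm receives the essential graph, the vertex costs, and an *advice* DAG $\widetilde G\in[G^*]$, as in [CGB23]. It must fully orient the essential graph, and nothing is promised about the quality of the advice. If no advice is available, the algorithm may choose its own.

Let $[\widetilde G,G^*]$ consist of the DAGs in $[G^*]$ that contain every arc shared by $\widetilde G$ and $G^*$. Our benchmark is
$$
\overline\nu^{\mathrm{btw}}(\widetilde G,G^*)=\max_{G\in[\widetilde G,G^*]}\overline\nu(G).
$$
It equals $\overline\nu(G^*)$ when the advice is correct, and it never exceeds $\overline\nu^{\max}(G^*)$.

**Contributions.**

1. We give an $\mathcal O(\log n)$-competitive algorithm against $\overline\nu^{\mathrm{btw}}$, for all essential graphs, costs and advice.
2. We show that the ratio is tight, that no smaller monotone benchmark is achievable, and that two natural smaller benchmarks force polynomial ratios.
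3. We deduce guarantees for expert claims of unknown reliability, and for search without advice.
4. We extend the main result to bounded size interventions and the generalized cost objective.

**Outline of paper.** Section 2 contains background and related work, and Section 3 states the results. Section 4 describes the algorithm and the lemmas behind its analysis. Complete proofs are in Appendix A.

## 2 Preliminaries

Logarithms are base 2, and $n=|V|\ge 2$.

### 2.1 Graph preliminaries

We write $u\sim v$ for adjacency, $G[X]$ for an induced subgraph, and $\mathtt{Pa}_G(v)$ for the parents of $v$. We set $\mathtt{Pa}_G[v]=\mathtt{Pa}_G(v)\cup\{v\}$. A DAG is *moral* if every parent set is a clique, that is, if it has no v-structure. Induced subgraphs of moral DAGs are moral. Every nonempty clique of a DAG has a unique *sink*, which is a child of all its other vertices.

An arc $u\to v$ is a *covered edge* if $\mathtt{Pa}(v)=\mathtt{Pa}[u]$. We call $u$ its tail and $v$ its head. A vertex is the head of at most one covered edge. A covered edge stays covered in every induced subgraph that contains it.

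Reversing a covered edge preserves the equivalence class. Any two equivalent DAGs are joined by a sequence of such reversals that flips only the arcs on which they differ [Chi95]. Thus $[\widetilde G,G^*]$ is also the set of DAGs on shortest reversal sequences from $\widetilde G$ to $G^*$.

### 2.2 Interventions and verifying sets

An intervention $S\subseteq V$ *separates*, and thereby orients, every edge with exactly one endpoint in $S$. It costs $w(S)=\sum_{v\in S}w(v)$, where $w\ge0$. Except in Theorem 9, interventions are *atomic* (single vertices), and we identify an intervention set with a set $\mathcal I\subseteq V$.

The essential graph $\mathcal E_{\mathcal I}(G)$ orients an edge exactly when all DAGs in $[G]$ that are consistent with the outcomes agree on it. Meek's rules compute it in polynomial time [Mee95]. Its *chain components* are the connected components of its unoriented edges. We write $\mathcal E(G)$ when $\mathcal I=\emptyset$.

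We say that $\mathcal I$ *verifies* $G$ if $\mathcal E_{\mathcal I}(G)=G$, and $\overline\nu(G)$ is the least cost of an atomic verifying set. A *search algorithm* intervenes adaptively until its interventions verify the ground truth. For randomized algorithms, cost means expected cost.

**Theorem 1** ([CSB22]). *An intervention set verifies $G$ if and only if every covered edge of $G$ is separated by one of its interventions.*

**Lemma 2** ([HB12]). *The graph $\mathcal E_{\mathcal I}(G)$ has no partially directed cycle and no induced subgraph $a\to b-c$. Consequently, for every chain component $U$:*

1. *all edges within $U$ are unoriented;*
2. *a vertex outside $U$ with a child in $U$ is a parent of every vertex of $U$;*
3. *an arc within $U$ is covered in $G[U]$ if and only if it is covered in $G$.*

Deleting the arcs oriented in $\mathcal E(G^*)$ identifies $[G^*]$ with the moral orientations of the remaining graph [HB12, CS23a]. By Lemma 2, this preserves covered edges. We therefore assume in all proofs that $G^*$ and $\widetilde G$ are moral, though possibly disconnected.

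For $X\subseteq V$, we abbreviate $\mathcal E_{\mathcal I\cap X}(G^*[X])$ to $\mathcal E_{\mathcal I}(G^*[X])$. The algorithm can compute this graph, because $G^*[X]$ is moral and its arcs at $\mathcal I\cap X$ are known.

### 2.3 Related work in causal graph discovery

Adaptive search with unit costs is studied in [SKDV15, SMG+20, CSB22], and non-adaptive search with vertex costs in [KDV17, LKDV18]. The work closest to ours is [CS23b], which achieves cost $\mathcal O(\min\{n\cdot\overline\nu(G^*),\ \log^2 n\cdot\overline\nu^{\max}(G^*)\})$. The same benchmark is used in [CSU24] for off-target interventions, with ratio $\mathcal O(\log^4 n)$.

The advice model is due to Choo, Gouleakis and Bhattacharyya [CGB23], who consider unit costs. They show that unit-cost verification numbers within a class differ by a factor of at most two. In that setting, advice can only improve the logarithmic factor. With general costs it changes the benchmark itself.

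Outside causal discovery, Charikar et al. [CFG+02] showed that binary search with priced queries is $\mathcal O(\log n)$-competitive against the cheapest certificate. Search in trees has been studied with vertex costs [DKUZ17] and with predictions [DD26].

Our algorithm borrows several standard ideas. These are geometric cost classes [CFG+02], heavy paths [ST83], search by weight bisection [Meh75], and the pricing method for vertex cover [BE81]. The counting argument in Lemma 12(b) is essentially that of [PSS22].

## 3 Results

**Definition 3.** For $G\in[G^*]$, let $\mathrm{err}(G)$ be the set of edges that $G$ and $\widetilde G$ orient differently. Thus $G\in[\widetilde G,G^*]$ if and only if $\mathrm{err}(G)\subseteq\mathrm{err}(G^*)$. A function $B$ on $[G^*]$ is *monotone* if $\mathrm{err}(G)\subseteq\mathrm{err}(G')$ implies $B(G)\le B(G')$.

Our main result is the following.

**Theorem 4.** *Fix an essential graph $\mathcal E(G^*)$, nonnegative vertex costs, and any $\widetilde G\in[G^*]$. Algorithm 1 is deterministic, runs in polynomial time, and adaptively computes an atomic intervention set $\mathcal I$ with $\mathcal E_{\mathcal I}(G^*)=G^*$ and*
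$$
w(\mathcal I)\in\mathcal O\big(\log n\cdot\overline\nu^{\mathrm{btw}}(\widetilde G,G^*)\big).
$$

For example, suppose that the essential graph is an undirected tree, so that each DAG is determined by its root. The DAGs in $[\widetilde G,G^*]$ are those rooted on the path from the guessed root to the true root. If the vertices on this path have unit cost, we pay $\mathcal O(\log n)$ whatever the other vertices cost. On such instances $\overline\nu^{\max}(G^*)$ can be arbitrarily large, and the guarantee of [CS23b] is then $\mathcal O(n)$.

Guarantees for algorithms with predictions usually fix one measure of error. The next result shows that Theorem 4 handles all monotone measures together.

**Theorem 5.** *Fix the essential graph, costs and advice. Let $\mathcal A$ be any search algorithm, possibly randomized and computationally unbounded.*

1. *If $B$ is monotone and $\mathtt{cost}(\mathcal A,G)\le B(G)$ for all $G\in[G^*]$, then $B(G)\ge\overline\nu^{\mathrm{btw}}(\widetilde G,G)$ for all $G\in[G^*]$.*
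2. *Suppose that $\mathcal F\subseteq[G^*]$ contains $[\widetilde G,G]$ whenever it contains $G$. Then*
$$
\max_{G\in\mathcal F}\mathtt{cost}(\text{Algorithm 1},G)\le\mathcal O(\log n)\cdot\max_{G\in\mathcal F}\mathtt{cost}(\mathcal A,G).
$$

The family $\mathcal F$ could consist of the DAGs with at most $\eta$ wrongly guessed arcs, or those whose errors lie in a given set of edges. It could also be defined by any confidence-weighted error budget. The competitor may be designed for $\mathcal F$, whereas Algorithm 1 is not told $\mathcal F$.

The advice need not be a complete DAG.

**Corollary 6** (Unreliable claims). *Let $K$ be a set of claimed arcs, all of which occur together in some member of $[G^*]$. Let $K^*\subseteq K$ be the unknown subset of true claims. Given only $K$, one can recover $G^*$ in polynomial time at cost*
$$
\mathcal O(\log n)\cdot\max\{\overline\nu(G):G\in[G^*]\text{ contains }K^*\}.
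$$

In other words, every true claim restricts the benchmark, and false claims never enlarge it.

**Corollary 7** (No advice). *One can always recover $G^*$ in polynomial time at cost $\mathcal O(\log n\cdot\overline\nu^{\max}(G^*))$. If the chain components of $\mathcal E(G^*)$ are proper interval graphs, one can do so at cost $\mathcal O(\log n\cdot\overline\nu(G^*))$.*

The first sentence answers the question in [CS23b] of whether their second logarithm is necessary. We next record the limits of Theorem 4. The first two constructions below are those of [CSB22] and [CS23b].

**Theorem 8.** *For each of the following statements and infinitely many $n$, there are an essential graph, costs and advice such that every search algorithm has a ground truth $G^*$ satisfying the statement.*

1. *The algorithm pays $\Omega(\log n)$, while $\overline\nu^{\mathrm{btw}}(\widetilde G,G^*)=1$.*
2. *It pays $\Omega(n)$, while $\overline\nu(\widetilde G)=\overline\nu(G^*)=1$ and $|\mathrm{err}(G^*)|\le2$.*
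3. *It pays $\Omega(n)$, while every DAG on some shortest reversal sequence from $\widetilde G$ to $G^*$ has verification cost $\mathcal O(\sqrt n)$.*

So the maximum in our benchmark cannot be restricted to the two endpoints, or to the best shortest sequence between them.

Finally, consider interventions on at most $k$ vertices each, and the generalized cost $\alpha\sum_{S\in\mathcal I}w(S)+\beta|\mathcal I|$ with $\alpha,\beta\ge0$ [CSB22, CS23b]. Let $\mathtt{OPT}^{\mathrm{btw}}_k$ be the maximum, over $G\in[\widetilde G,G^*]$, of the least generalized cost of verifying $G$.

**Theorem 9.** *For $k\ge2$, a deterministic polynomial time algorithm recovers $G^*$ using interventions of size at most $k$, at generalized cost $\mathcal O(\log^2n\cdot\log^2k\cdot\mathtt{OPT}^{\mathrm{btw}}_k)$.*

## 4 Techniques

The algorithms of [CSB22, CS23b] recurse on balanced clique separators. We cannot afford this, because a separator may be far more expensive than verifying any DAG in $[\widetilde G,G^*]$. Instead, we learn $G^*$ on a growing sequence of vertex sets chosen from the advice.

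### 4.1 Lower bounding the benchmark

For each vertex $v$ that has parents in $\widetilde G$, let $p(v)$ be the sink in $\widetilde G$ of the clique $\mathtt{Pa}_{\widetilde G}(v)$. Let $T$ be the rooted forest with parent function $p$. The words *above*, *below* and *subtree* always refer to $T$.

**Lemma 10.** *If $u\to v$ in $\widetilde G$, then $u$ is above $v$. Moreover, $u\to x$ in $\widetilde G$ for every $x\ne u$ on the path of $T$ from $u$ to $v$.*

Call $W\subseteq V$ *ancestral* if it contains every vertex above one of its members.

**Lemma 11.** *If $W$ is ancestral, then $\overline\nu(G^*[W])\le\overline\nu^{\mathrm{btw}}(\widetilde G,G^*)$.*

Let $s(v)$ be the number of vertices in the subtree of $v$. Join each non-leaf of $T$ to one child with largest $s$. This partitions $V$ into *heavy paths*. A heavy path has *rank* $t$ if its top vertex $v$ has $2^t\le s(v)<2^{t+1}$. Let $W_t$ be the union of the heavy paths of rank at least $t$, and let $L=\lfloor\log n\rfloor$. Then $W_{L+1}=\emptyset$ and $W_0=V$.

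If the top $v$ of a heavy path is not a root, then $s(p(v))\ge2s(v)$. So everything above the top of a path of rank $t$ lies in $W_{t+1}$. This has two consequences.

- By Lemma 10, no edge joins two different paths of the same rank.
- The union of $W_{t+1}$ with any collection of paths of rank $t$ is ancestral.

Let $\mathcal W$ be the family of all these unions, over all $t$. We will compare our cost with
$$
M=\max_{W\in\mathcal W}\overline\nu(G^*[W])\le\overline\nu^{\mathrm{btw}}(\widetilde G,G^*).
$$

For a DAG $G$, let $\Gamma_G(v)$ be the set of heads of covered edges with tail $v$, and define
$$
\sigma(G)=\sum_v\min\{w(v),\,w(\Gamma_G(v))\}.
$$

**Lemma 12.**

*(a) Every DAG $G$ has $\sigma(G)\le2\,\overline\nu(G)$.*

*(b) In a moral DAG with $m$ vertices and $r$ maximal cliques, at least $m-r$ vertices are tails of covered edges.*

### 4.2 A competitive adaptive search algorithm

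The algorithm runs in *phases* $t=L,\dots,0$ and maintains the following invariant.

> $(\star)$ At the start of phase $t$, the interventions made so far verify $G^*[W_{t+1}]$.

During phase $t$, call the vertices of $W_{t+1}$ *old*. For a heavy path $A$ of rank $t$, put $G_A=G^*[W_{t+1}\cup A]$. A *piece of $A$* is a chain component of $\mathcal E_{\mathcal I}(G_A)$ with at least two vertices, where $\mathcal I$ is the current intervention set.

**Lemma 13.** *Assume $(\star)$. A piece of $A$ has at most one old vertex, and that vertex is above all of $A$.*

We may therefore list a piece $U$ from top to bottom as $u_1,\dots,u_m$. Define
$$
Q_i=\{u_i\}\cup\{u_j:j<i,\ u_j\sim u_i\},\qquad Q_{m+1}=\emptyset,\qquad D_i=Q_i\setminus Q_{i+1}.
$$
Each $Q_i$ is a clique, since $\widetilde G$ is moral. Let $d(U)$ be the number of indices $i\le m$ with $D_i=\emptyset$.

Call $i$ *regular* if $D_i$ is a single vertex $o_i\ne u_i$. A *run* is a maximal set of consecutive regular indices. Along a run, the clique slides by dropping one vertex and gaining another.

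Given a moral orientation of $U$, let $\lambda_i$ be the sink of $Q_i$. A regular index is *forward* if $\lambda_i=u_i$ and *backward* if $\lambda_i=o_i$. Unless stated otherwise, the orientation is $G^*[U]$.

**Lemma 14.** *Assume $(\star)$, let $U$ be a piece of $A$, and write $d=d(U)$.*

*(a) We have $d\ge1$, and $U$ contains $d$ covered edges of $G_A$ with distinct tails.*

*(b) At most $2d+1$ indices are not regular, and these include $1$ and $m$. There are at most $2d$ runs.*

*(c) In every moral orientation of $U$, we have $\mathtt{Pa}[\lambda_i]=Q_i$ for each regular $i$. Each run consists of backward indices, then at most one index that is neither, then forward indices. Any of the three parts may be empty.*

Part (c) makes binary search possible. Intervening on $u_i$ tests whether $i$ is forward, and intervening on $o_i$ tests whether it is backward.

An old vertex may belong to pieces of many paths, and it can then be cheaper to intervene on it than to search them all. We give each old vertex an account that records when this point is reached. A vertex requested more than once is intervened on only once.

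---

**Algorithm 1. Weighted adaptive search with advice.**

1. Intervene on all vertices of cost zero.
2. For $t=L,\dots,0$, set the account of every old vertex to zero. Then, while some path of rank $t$ has a piece, perform the following *round*.
   - (a) Let $\theta$ be the least number of the form $2^j$, $j\in\mathbb Z$, such that some piece has a vertex of cost at most $\theta$. Call vertices of cost at most $\theta$ *light*.
   - (b) Go through the pieces that contain a light vertex. Skip a piece if it has an old vertex $v$ whose account is at least $w(v)$. Otherwise select it, and add $\theta$ to the account of its old vertex, if it has one.
   - (c) Run $\mathtt{Sweep}(U,\theta)$ on all selected pieces $U$, side by side.
   - (d) Intervene on every old vertex $v$ whose account is at least $w(v)$. Recompute the pieces.

**Algorithm 2. $\mathtt{Sweep}(U,\theta)$.**

1. For each run, make two calls to $\mathtt{Locate}$, with all calls running side by side. The first is on the indices whose $u_i$ is light, and uses the forward test. The second is on the indices whose $o_i$ is light, and uses the backward test.
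2. Intervene on every light vertex of $U$, except the vertices $u_i$ with $i$ forward and the vertices $o_i$ with $i$ backward.

**Algorithm 3. $\mathtt{Locate}(J)$**, for an increasing list $J$ of indices in one run.

While $J$ is nonempty:

1. Let $\mu$ be the average of $s(u_i)$ at the first and last indices of $J$. Split $J$ into two parts according to whether $s(u_i)\ge\mu$.
2. Test the first three and last three indices of each part, or all of its indices if it has at most six.
3. Remove from $J$ every index whose outcome has been observed or follows from Lemma 14(c).

---

Step 1 of $\mathtt{Locate}$ bisects by subtree size, not by the number of indices. This choice is what saves a logarithmic factor. The *depth* of a call is the number of its iterations after which $J$ is still nonempty.

**Lemma 15.** *Assume $(\star)$ and let $U$ be a piece of $A$. After $\mathtt{Sweep}(U,\theta)$, no light vertex of $U$ lies in a piece of $A$. The sweep costs at most $\theta\,(53\,d(U)+12\,h(U))$, where $h(U)$ is the total depth of its calls to $\mathtt{Locate}$.*

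**Lemma 16.** *Algorithm 1 maintains $(\star)$, runs in polynomial time, and verifies $G^*$. Within a phase:*

*(a) every vertex in a piece at the start of a round costs more than $\theta/2$;*

*(b) each value of $\theta$ is used in at most two rounds;*

*(c) the account of $v$ never exceeds $3w(v)$.*

It remains to pay for the two terms in Lemma 15. The first is charged to covered edges of the graphs $G_A$. These edges need not be covered simultaneously in $G^*[W_t]$. However, each is covered with probability at least $1/4$ when we keep a random half of the paths.

**Lemma 17.** *In each phase, the sum of $\theta\,d(U)$ over all sweeps is at most $64M$.*

For the second term, bounding every depth by $\log n$ would give a ratio of $\mathcal O(\log^2n)$. The key observation is that a deep search ends at a place where few vertices hang off the path. There we find a covered edge that stays covered for many phases, and each of those phases pays for one iteration.

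**Lemma 18.** *Suppose that a call to $\mathtt{Locate}$ in phase $t$, on a piece $U$ of $A$, has depth $h\ge1$. Then $h\le t$, and there is a covered edge $y\to z$ of $G_A$ within $U$ with the following properties.*

*(a) For $t-h<\tau\le t$, the vertices $y$ and $z$ have the same parents in $G^*[W_\tau]$ as in $G_A$.*

*(b) The set $\mathtt{Pa}_{G_A}[y]$ meets $A$.*

*(c) Calls on different runs of $U$ give different vertices $y$.*

**Lemma 19.** *The sum of $\theta\,h(U)$ over all sweeps of all phases is at most $32M(L+1)$.*

Together, these lemmas bound the total cost by $\mathcal O(M\log n)$.

### 4.3 Handling the generalized cost objective

We run Algorithm 1 with costs $w'=\alpha w+\beta/k$. Each round requests its vertices in $\mathcal O(\log n)$ batches. Bounded size interventions can simulate a batch with overhead $\mathcal O(\log k)$. The only additional loss comes from batches of $w'$-cost below $\beta$, and these occur for just $\mathcal O(\log k)$ values of $\theta$.

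## 5 Conclusion and future directions

Weighted search need not pay for the worst DAG in the equivalence class. It suffices to pay, up to a logarithmic factor, for the worst DAG between a guess and the truth. Our results are theoretical. They rely on the idealized assumptions of Section 1, and we have not optimized constants or run experiments. Three questions remain.

1. Can the ratio in Theorem 9 be reduced to $\mathcal O(\log n)$?
2. Is the benchmark achievable for non-additive costs, or for the off-target interventions of [CSU24]?
3. Theorem 5 concerns monotone guarantees, and $\overline\nu(G^*)$ is generally not monotone. Can the best competitive ratio against $\overline\nu(G^*)$ on a given weighted essential graph be approximated efficiently?

## References

[BE81] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

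[CFG+02] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 2002.

[CGB23] D. Choo, T. Gouleakis, and A. Bhattacharyya. Active causal structure learning with advice. *ICML*, 2023. arXiv:2305.19588.

[Chi95] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[CS23a] D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.

[CS23b] D. Choo and K. Shiragur. New metrics and search algorithms for weighted causal DAGs. *ICML*, 2023. arXiv:2305.04445.

[CSB22] D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

[CSU24] D. Choo, K. Shiragur, and C. Uhler. Causal discovery under off-target interventions. *AISTATS*, 2024. arXiv:2402.08229.

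[DD26] M. Dinitz and B. Dong. Tree search with predictions. arXiv:2605.27490, 2026.

[DKUZ17] D. Dereniowski, A. Kosowski, P. Uznański, and M. Zou. Approximation strategies for generalized binary search in weighted trees. *ICALP*, 2017.

[HB12] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 2012.

[KDV17] M. Kocaoglu, A. Dimakis, and S. Vishwanath. Cost-optimal learning of causal graphs. *ICML*, 2017.

[LKDV18] E. Lindgren, M. Kocaoglu, A. Dimakis, and S. Vishwanath. Experimental design for cost-aware learning of causal graphs. *NeurIPS*, 2018.

[Mee95] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

[Meh75] K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 1975.

[PSS22] V. Porwal, P. Srivastava, and G. Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. *AISTATS*, 2022.

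[SKDV15] K. Shanmugam, M. Kocaoglu, A. Dimakis, and S. Vishwanath. Learning causal graphs with small interventions. *NeurIPS*, 2015.

[SMG+20] C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu, and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. *NeurIPS*, 2020.

[ST83] D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

## A Deferred proofs

### A.1 Lower bounding the benchmark

**Proof of Lemma 10.** Every parent of $v$ in $\widetilde G$ other than $p(v)$ is a parent of $p(v)$. Apply this repeatedly, moving up $T$ until $u$ is reached. ∎

**Proof of Lemma 11.** Orient the edges within $W$ as in $G^*$ and all other edges as in $\widetilde G$, and call the result $G$. By Lemma 10, no arc enters $W$ from outside, so $G$ is acyclic.

Vertices in $W$ have the same parents as in $G^*[W]$, and all other vertices have the same parents as in $\widetilde G$. Hence $G$ is moral, and $G\in[\widetilde G,G^*]$. Every covered edge of $G^*[W]$ is covered in $G$, so Theorem 1 gives $\overline\nu(G^*[W])\le\overline\nu(G)$. ∎

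**Proof of Lemma 12.** (a) Let $\mathcal I$ be a cheapest verifying set. The terms of $\sigma(G)$ with $v\in\mathcal I$ sum to at most $w(\mathcal I)$. For $v\notin\mathcal I$, Theorem 1 gives $\Gamma_G(v)\subseteq\mathcal I$. These sets are disjoint, so the other terms also sum to at most $w(\mathcal I)$.

(b) The cliques $\mathtt{Pa}[v]$ are distinct, because $v$ is the sink of $\mathtt{Pa}[v]$. So at least $m-r$ of them are not maximal. For such a $v$, let $z$ be the first vertex in a topological order that lies outside $\mathtt{Pa}[v]$ and is adjacent to all of it.

Then $v\to z$, and acyclicity gives $\mathtt{Pa}[v]\subseteq\mathtt{Pa}(z)$. Any further parent of $z$ would be adjacent to all of $\mathtt{Pa}[v]$ and would precede $z$, contrary to the choice of $z$. Hence $v\to z$ is covered. ∎

### A.2 A competitive adaptive search algorithm

**Proof of Lemma 13.** Every moral orientation of the skeleton of $G_A$ restricts to a moral orientation on $W_{t+1}$. By $(\star)$, all edges between old vertices are therefore oriented in $\mathcal E_{\mathcal I}(G_A)$. By Lemma 2, the old vertices of a piece are pairwise non-adjacent.

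A piece is connected, so each of its old vertices has a neighbor in $A$. Since $W_{t+1}$ is ancestral, Lemma 10 shows that each such vertex is above $A$ and is a parent in $\widetilde G$ of the top of $A$. These parents are pairwise adjacent. Hence there is at most one old vertex. ∎

**Proof of Lemma 14.** By Lemma 10, the indices $i$ with $u_j\in Q_i$ form an interval that starts at $j$. The sets $D_i$ therefore partition $U$, and $Q_{i+1}\setminus Q_i=\{u_{i+1}\}$ for $i<m$. Every clique of $U$ is contained in $Q_i$, where $u_i$ is its lowest vertex.

(a) The vertex $u_1$ has a neighbor in $U$, so $u_1\in Q_2$ and $D_1=\emptyset$. Thus $d\ge1$. Whenever $D_i=\emptyset$, we have $Q_i\subsetneq Q_{i+1}$. So $U$ has at most $m-d$ maximal cliques. Now apply Lemma 12(b) to $G^*[U]$, and then Lemma 2.

(b) There are $d$ empty sets $D_i$. Since $\sum_i(|D_i|-1)=0$, at most $d$ of the sets have size two or more. The set $D_m=Q_m$ is one of these, because $u_m$ has a neighbor in $U$. Any other index that is not regular satisfies $1<i<m$ and $u_i\not\sim u_{i+1}$. We show that there is at most one such index.

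For such an $i$, both $u_i$ and $u_{i+1}$ lie in $A$. Take a shortest path between them in the skeleton induced on the segment of $A$ from $u_i$ to $u_{i+1}$. This path is induced, and its interior is nonempty and disjoint from $U$.

If both end edges pointed away from $U$ in $G_A$, the path would contain a v-structure. So some interior vertex $x$ has a child in $U$. By Lemma 2, $x$ is adjacent to all of $U$. Since $x$ is below $u_i$, the vertices $u_1,\dots,u_i$ are all parents of $x$ in $\widetilde G$, and they form a clique. Thus no $j<i$ has $u_j\not\sim u_{j+1}$, which proves uniqueness.

At most $2d+1$ indices are not regular. Since they include $1$ and $m$, there are at most $2d$ runs.

(c) For regular $i$, the only set $Q_l$ containing both $u_i$ and $o_i$ is $Q_i$. So $Q_i$ is a maximal clique. The clique $\mathtt{Pa}[\lambda_i]$ contains $Q_i$ and hence equals it.

Let $i$ and $i+1$ be regular. We claim that $i$ is backward or $i+1$ is forward. Otherwise, $\lambda_i$ and $\lambda_{i+1}$ are both the sink of
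$$
Q_i\cap Q_{i+1}=Q_i\setminus\{o_i\}=Q_{i+1}\setminus\{u_{i+1}\}.
$$
That vertex then has the non-adjacent parents $o_i$ and $u_{i+1}$, which is impossible.

No index is both forward and backward. So within a run, all indices after one that is not backward are forward. Likewise, all indices before one that is not forward are backward. ∎

**Proof of Lemma 15.** Write $d=d(U)$. Step 1 of the sweep determines which light vertices are exempt in step 2.

Lemma 14(c) holds for every moral orientation of $U$. So an exempt vertex $\lambda_i$ is the sink of $Q_i$ in every such orientation that agrees with the tests. Its parents within $U$ are then exactly $Q_i\setminus\{\lambda_i\}$, so all of its edges within $U$ are oriented. Its other edges in $G_A$ were oriented already. Every other light vertex is intervened on. This proves the first claim.

A call of depth $h$ makes at most $12(h+1)$ tests, and there are at most $4d$ calls. The sinks $\lambda_i$ of regular indices are distinct by Lemma 14(c). At most $(2d+1)+2d\le5d$ of the $m$ indices fail to be forward or backward. So step 2 uses at most $5d$ vertices. The sweep makes at most $53d+12h(U)$ interventions, each of cost at most $\theta$. ∎

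**Proof of Lemma 16.** The invariant is trivial for $t=L$. Assume it for phase $t$.

Part (a) follows from the minimality of $\theta$. An account grows only while it is below $w(v)$, and it grows by $\theta<2w(v)$. This gives (c).

Interventions only refine pieces, so $\theta$ never decreases within a phase. Consider the first round with a given $\theta$. By Lemma 15, any piece that contains a light vertex after this round is part of a skipped piece. The old vertex of that skipped piece was intervened on in step (d). So no piece is skipped in the next round, after which no piece contains a light vertex. This gives (b).

At the start of a round, every old vertex in a piece has an account below its cost. So some piece is selected, and by Lemma 15 the round intervenes on a new vertex. There are therefore at most $n$ rounds, each taking polynomial time.

At the end of the phase, every $G_A$ is verified. A covered edge of $G^*[W_t]$ lies in $G^*[W_{t+1}]$ or in some $G_A$, and it is covered there. It therefore has an endpoint in $\mathcal I$. By Theorem 1, $G^*[W_t]$ is verified. For $t=0$ this graph is $G^*$. ∎

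**Proof of Lemma 17.** Fix phase $t$. For each sweep, choose $d(U)$ covered edges as in Lemma 14(a), and charge $\theta$ to each of their tails. Let $c(A,v)$ be the total charged to $v$ by sweeps on pieces of $A$. We must show that $\sum_{A,v}c(A,v)\le64M$.

Suppose that $c(A,v)>0$. Let $\theta^*$ be the largest of these charges, and let $v\to z(A,v)$ be an edge that produced it. In any round, $v$ lies in at most one piece of $A$. By Lemma 16(a) and (b),
$$
c(A,v)\le4\theta^*\le8\min\{w(v),\,w(z(A,v))\}.\tag{1}
$$
We also have
$$
\sum_Ac(A,v)\le8w(v).\tag{2}
$$
Indeed, if $v$ is not old, only its own path contributes, and (1) applies. If $v$ is old, the sum is at most its account, and Lemma 16(c) applies. In the latter case $z(A,v)\in A$ by Lemma 13, so these heads are distinct for distinct $A$.

Form $W\in\mathcal W$ by adding each path of rank $t$ to $W_{t+1}$ independently with probability $1/2$. Say that $(A,v)$ *survives* if $v\to z(A,v)$ is a covered edge of $G^*[W]$.

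This edge is covered in $G_A$. Vertices of $A$ have no neighbors in other paths of rank $t$, so only an old endpoint can have additional parents in $W$. There is at most one old endpoint. Its parents in $G^*$ form a clique, so they meet at most one path of rank $t$. Thus $(A,v)$ survives whenever $A$ is included and at most one specified other path is excluded. This has probability at least $1/4$.

By (1) and (2), for every outcome $W$ and every $v\in W$,
$$
\sum_{A:\,(A,v)\text{ survives}}c(A,v)\le8\min\{w(v),\,w(\Gamma_{G^*[W]}(v))\}.
$$
Sum over $v$, take expectations, and apply Lemma 12(a):
$$
\frac14\sum_{A,v}c(A,v)\le8\,\mathbb E\big[\sigma(G^*[W])\big]\le16M.\qquad∎
$$

**Proof of Lemma 18.** Define the *spread* of a list as $s(u_i)$ at its first index minus $s(u_i)$ at its last. Regular indices have $u_i\in A$, so the initial spread is below $2^{t+1}$. Each part formed by $\mathtt{Locate}$ has at most half the spread of the current list.

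Test outcomes change at most once along the list, and both ends of each part are tested. So the indices left after an iteration lie in one part, between its third and third-last indices. Those two indices have different outcomes.

After iteration $h$, there is therefore a part $j_1<\dots<j_q$ with $q\ge7$ and spread below $2^{t+1-h}$, in which $j_3$ and $j_{q-2}$ have different outcomes. Its spread is at least $1$, so $h\le t$.

For either kind of test, $j_3$ is not forward and $j_{q-2}$ is not backward. Let $i$ be the last index of the run that is not forward. By Lemma 14(c), we have $j_3\le i\le j_{q-2}$. Hence $i-2,\dots,i+2$ all belong to the run, $i-1$ is backward, $i+1$ is forward, and
$$
s(u_{i-1})-s(u_{i+2})<2^{t+1-h}.\tag{3}
$$

Put $z=\lambda_i$ and $R=Q_i\setminus\{z\}$, and let $y$ be the sink of $R$. By regularity, $Q_i$ contains the two vertices $u_{i-1},u_i$ and the two vertices $o_i,o_{i+1}$. So $R$ contains some $a\in\{u_{i-1},u_i\}$ and some $b\in\{o_i,o_{i+1}\}$. The vertex $a$ lies in no $Q_l$ with $l<i-1$, and $b$ lies in no $Q_l$ with $l>i+1$. Thus
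$$
R\subseteq Q_l\quad\Longrightarrow\quad l\in\{i-1,i,i+1\}.\tag{4}
$$
Since $G^*$ is moral, any parent of $y$ or $z$ outside $Q_i$ is adjacent to all of $R$.

*The edge is covered.* Suppose that $y$ has a parent $x\in U\setminus Q_i$. By (4), the clique $R\cup\{x\}$ lies in $Q_{i-1}$ or in $Q_{i+1}$. In the first case $x=o_{i-1}=\lambda_{i-1}$, and in the second case $x=u_{i+1}=\lambda_{i+1}$. Either way, $x$ is the sink of a clique containing $y$, which is a contradiction.

Together with Lemma 14(c), this gives $\mathtt{Pa}_{G^*[U]}[y]=R=\mathtt{Pa}_{G^*[U]}(z)$. By Lemma 2, the edge $y\to z$ is covered in $G_A$.

*Property (a).* Let $x\notin W_{t+1}\cup A$ be a parent of $y$ or $z$ in $G^*$. Then $x$ is adjacent to $a$ and $b$. Since $W_{t+1}\cup A$ is ancestral, both are parents of $x$ in $\widetilde G$. In particular, $x$ lies in the subtree of $u_{i-1}$.

If $x$ lay in the subtree of $u_{i+2}$, Lemma 10 would give $b\sim u_{i+2}$. This is false, because $b\notin Q_{i+2}$. So $x$ lies in a subtree that hangs off $A$ at or below $u_{i-1}$, but strictly above $u_{i+2}$. By (3), this subtree has fewer than $2^{t+1-h}$ vertices. The heavy path of $x$ lies in it and therefore has rank at most $t-h$. Thus $x\notin W_\tau$ for $\tau>t-h$.

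*Properties (b) and (c).* The vertex $a$ lies in $R\cap A$, which gives (b). Within $U$, the vertex $y$ determines $R=\mathtt{Pa}_{G^*[U]}[y]$. By (4), $R$ determines the run, which gives (c). ∎

**Proof of Lemma 19.** For each call of depth $h\ge1$ in phase $t$, take the edge $y\to z$ from Lemma 18. Charge the current $\theta$ to each of the $h$ pairs $(y,\tau)$ with $t-h<\tau\le t$. The total charge is the sum to be bounded.

Fix $(y,\tau)$, and consider a charge to it from a piece of $A$. By Lemma 18(a) and (b), the clique $\mathtt{Pa}_{G^*[W_\tau]}[y]$ lies in $W_{t+1}\cup A$ and meets $A$. Its lowest vertex is therefore in $A$. Hence $(y,\tau)$ determines $A$, and with it the phase.

In any round, $y$ lies in at most one piece of $A$. By Lemma 18(c), at most two calls in that round charge $(y,\tau)$. By Lemma 16(b), each value of $\theta$ is thus charged to $(y,\tau)$ at most four times.

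Let $\theta^*$ be the largest value charged, and let $y\to z$ be a corresponding edge. This edge is covered in $G^*[W_\tau]$ by Lemma 18(a), and both endpoints cost more than $\theta^*/2$. So the total charge to $(y,\tau)$ is at most
$$
8\theta^*\le16\min\{w(y),\,w(\Gamma_{G^*[W_\tau]}(y))\}.
$$
Summing over $y$ gives at most $16\,\sigma(G^*[W_\tau])\le32M$. There are $L+1$ values of $\tau$. ∎

**Proof of Theorem 4.** Lemma 16 gives correctness and the running time. The interventions in step (d) cost at most the total deposited in the accounts. Each sweep comes with a deposit of at most $\theta\le\theta\,d(U)$. By Lemmas 15, 17 and 19,
$$
w(\mathcal I)\le54\sum_{\text{sweeps}}\theta\,d(U)+12\sum_{\text{sweeps}}\theta\,h(U)\le3840\,M\,(L+1).\tag{5}
$$
Finally, $M\le\overline\nu^{\mathrm{btw}}(\widetilde G,G^*)$ by Lemma 11. ∎

### A.3 Optimality and consequences

**Proof of Theorem 5.** Every search algorithm pays at least $\overline\nu(G')$ when the ground truth is $G'$.

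For part 1, each $G'\in[\widetilde G,G]$ satisfies $B(G)\ge B(G')\ge\overline\nu(G')$. Take the maximum over $G'$.

For part 2, each $G\in\mathcal F$ satisfies
$$
\overline\nu^{\mathrm{btw}}(\widetilde G,G)\le\max_{G'\in\mathcal F}\overline\nu(G')\le\max_{G'\in\mathcal F}\mathtt{cost}(\mathcal A,G').
$$
Now apply Theorem 4. ∎

**Proof of Corollary 6.** Extend $K$ to a DAG $\widetilde G\in[G^*]$ in polynomial time [Mee95]. Both $\widetilde G$ and $G^*$ contain $K^*$, so every DAG in $[\widetilde G,G^*]$ does too. Apply Theorem 4. ∎

**Proof of Corollary 7.** For the first claim, use any $\widetilde G\in[G^*]$.

For the second, compute a proper interval representation of each chain component, and orient the edges by increasing left endpoint. This orientation is moral, because the intervals of all parents of $v$ contain the left endpoint of $v$. Consecutive vertices are adjacent, because the component is connected and no interval properly contains another.

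With this advice, each chain component is a single heavy path. Every $W\in\mathcal W$ is then a union of components, so $M\le\overline\nu(G^*)$. Apply (5). ∎

**Proof of Theorem 8.** For part 1, take a path with unit costs and any advice. Each of its $n$ DAGs is verified by intervening on the root. An intervention has at most three outcomes, so identifying a uniformly random root takes at least $\log_3n$ interventions in expectation.

For the other parts, consider a star with $\ell$ leaves of cost $1$ and a center of cost $\ell$. Root the advice at a fixed leaf, and root the truth at a uniformly random leaf. The algorithm must intervene on the true root or on the center. An intervention on any other leaf excludes only that leaf. So its expected cost is at least $(\ell+1)/2$.

Taking $\ell=n-1$ proves part 2.

For part 3, take $\ell$ disjoint copies of the star with independent roots, so that $n=\ell(\ell+1)$. The expected cost is at least $n/2$. Now move the roots from their advised positions to their true positions, one star at a time. This is a shortest reversal sequence. At each step at most one star is rooted at its center, so every DAG on the sequence has verification cost at most $2\ell-1$.

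In each part, some fixed ground truth costs at least the average. ∎

### A.4 Handling the generalized cost objective

**Proof of Theorem 9.** We may assume that $\mathcal E(G^*)$ has an unoriented edge, so that $\mathtt{OPT}^{\mathrm{btw}}_k\ge\beta$. Put $w'(v)=\alpha w(v)+\beta/k$.

Consider a verifying set whose interventions have size at most $k$. By Theorem 1, the union of its interventions is an atomic verifying set. The $w'$-cost of this union is at most the generalized cost of the original set. Hence $\overline\nu^{\mathrm{btw}}(\widetilde G,G^*)$, computed with costs $w'$, is at most $\mathtt{OPT}^{\mathrm{btw}}_k$.

By Theorem 4, running Algorithm 1 with costs $w'$ selects vertices of total $w'$-cost $\mathcal O(\log n\cdot\mathtt{OPT}^{\mathrm{btw}}_k)$. This settles the case $\beta=0$, so assume that $\beta>0$.

Each round requests new vertices in $\mathcal O(\log n)$ batches. There is one batch for each simultaneous iteration of the calls to $\mathtt{Locate}$, one for step 2 of the sweeps, and one for step (d).

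To simulate a batch $S$, split it into $\lceil|S|/k\rceil$ groups of size at most $k$. Give the vertices of each group distinct labels of $\lceil\log k\rceil$ bits. Intervene on each whole group and, for each bit, on those members of the group that have the bit set. Every edge incident to $S$ is then separated, so we learn all the atomic outcomes. The generalized cost is at most
$$
(1+\lceil\log k\rceil)\,\big(w'(S)+\beta\big).
$$

If $\theta>2\beta$, every nonempty batch has $w'(S)>\beta$ by Lemma 16(a), so the term $\beta$ is absorbed. Otherwise $\beta/k\le\theta\le2\beta$, which leaves $\mathcal O(\log k)$ values of $\theta$. By Lemma 16(b), these values account for $\mathcal O(\log^2n\cdot\log k)$ batches over all phases. The total generalized cost is therefore
$$
\mathcal O(\log k)\cdot\Big(\log n\cdot\mathtt{OPT}^{\mathrm{btw}}_k+\beta\log^2n\cdot\log k\Big)\subseteq\mathcal O\big(\log^2n\cdot\log^2k\cdot\mathtt{OPT}^{\mathrm{btw}}_k\big).\qquad∎
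$$
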